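\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,dsfont,enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calT}{\mathcal{T}}

\title{Recovery of entire regression trees\\ by summation of $p$-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Engler, Lindholm, Lindskog and Nazar stop the growth of a CART regression tree when a sum of node-wise $p$-values exceeds a tolerance. They show that a single Gaussian step is detected at the root when the number $d$ of covariates is fixed. We extend this guarantee to entire trees, to growing dimension and to non-Gaussian errors. Under a tree-structured alternative, summation of suitably adjusted $p$-values returns the true tree, with no missing and no superfluous split, with probability $\prod_v\Phi(\lambda_v-(2\ln(d\ln n))^{1/2})+o(1)$, where $\lambda_v$ is the standardised signal at node $v$. No rule for stopping or pruning the same CART tree does better. In high dimension the unadjusted $p$-values attain the same probability.

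The main tool is a finite-sample tail bound for the split statistic at a node that was itself selected from the data. It requires no assumption on the distribution of the response, and it controls false splits at all nodes simultaneously, whatever the signal elsewhere in the tree.
\end{abstract}

\section{Introduction}

A CART regression tree \cite{breiman} is grown greedily, and a separate rule has to decide its size. Engler et al.\ \cite{engler} suggest attaching to each split a $p$-value based on the change-point approximation of \cite{yao}, see also \cite{shih}, and stopping once the sum of these $p$-values exceeds a tolerance $\delta$. Their main result \cite[Proposition 1]{engler} concerns the first split. Suppose that the dimension $d$ is fixed, that the errors are Gaussian, and that the mean jumps by $\theta_n$ standard deviations at the $t_0$-quantile of one covariate, with $\theta_n$ bounded. If
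\begin{align}\label{eq:old}
(nt_0(1-t_0))^{1/2}\theta_n-(2\ln\ln n)^{1/2}\to\infty,
\end{align}
then the $p$-value at the root tends to zero in probability. This leaves two questions open:
\begin{enumerate}[(i)]
\item Can false splits be controlled below the root, where the nodes depend on the responses being tested?
\item Does the rule select the right tree, and how strong must the signal be when $d$ grows with $n$?
\end{enumerate}

The usual answer to (i) is a bound that is uniform over all boxes, see \cite{wager}. The sharpest version we know of is that of Xu, Cai and Tan \cite{xu}, who use it to show that stopping by minimum impurity decrease is spatially adaptive. It allows dependent covariates and sub-Gaussian responses. For boxes that restrict $r$ covariates it leads to a critical value of order $r\ln(nd)$, with an unspecified constant. Such a critical value cannot reach the signals in \eqref{eq:old}. Selective inference conditions on the fitted splits instead, in a Gaussian \cite{neufeld,tran} or a binary \cite{nakamura} model. The permutation tests of \cite{hothorn} are distribution-free, but their guarantee in \cite{milletich} is for a fixed node. Regarding (ii), the competitors of a weak true split are the end cuts produced by noise, which are studied in \cite{cattaneo}.

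\smallskip

{\bf Main contribution.}
Put
\[
\beta_n:=(2\ln(d\ln n))^{1/2}.
\]
We show that selecting a node of fixed depth from the data leaves the critical value at $(\beta_n+o(1))^2$, as at the root (Proposition~\ref{prop:tail}). This gives $p$-values that control false splits throughout the tree (Proposition~\ref{prop:fwer}). Proposition~\ref{prop:power} is a detection result that contains \cite[Proposition 1]{engler}. Our main result, Proposition~\ref{prop:main}, determines the asymptotic probability of selecting exactly the true tree and shows that it equals that of an oracle who prunes the CART tree knowing the truth. Control below the root requires an independence assumption on the covariates and a polylogarithmic minimum split size. Detection requires neither.

\smallskip

{\bf Organisation of the paper.}
Section~\ref{sec:trees} fixes the notation, and Section~\ref{sec:rule} defines the stopping rule. Section~\ref{sec:node} treats individual nodes and Section~\ref{sec:tree} the entire tree. Section~\ref{sec:reg} discusses the size of the resulting penalty. All proofs are collected in the appendix.

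\section{Regression trees}\label{sec:trees}

Let $(Y^{(i)},X^{(i)})$, $i=1,\dots,n$, be independent copies of $(Y,X)$, where $X$ has $d$ components with continuous marginal distributions. The tree depends on the covariates only through their ranks, so we take the marginals to be uniform on $(0,1]$. A \emph{box} is a product of intervals $(a,b]$, and $|R|$ denotes the volume of the box $R$. For the $N_R$ observations in $R$, let $\overline Y_R$ be the mean response and let
\[
\widehat\sigma_R^2:=\frac1{N_R}\sum_{X^{(i)}\in R}(Y^{(i)}-\overline Y_R)^2,\qquad
e_i:=\frac{Y^{(i)}-\overline Y_R}{\widehat\sigma_R},\qquad B_R:=\max_{X^{(i)}\in R}|e_i|\ge1.
\]
A split $(j,t)$ divides $R$ into $R_{\rm l}:=R\cap\{x_j\le t\}$ and $R_{\rm r}:=R\setminus R_{\rm l}$. If $R_{\rm l}$ holds $r$ observations, $0<r<N_R$, then the \emph{size} of the split is $k:=\min(r,N_R-r)$, and
\[
Z(R,j,t):=\frac{\sum_{X^{(i)}\in R_{\rm l}}(Y^{(i)}-\overline Y_R)}{(r(N_R-r)/N_R)^{1/2}},\qquad
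U(R,j,t):=\frac{Z(R,j,t)^2}{\widehat\sigma_R^2}.
\]
If $\widehat\sigma_R=0$ we set $U=0$ and $B_R=1$. The reduction in squared error is $Z^2$, and $U$ is the statistic used in \cite{engler}.

CART splits a node $R$ by maximising $|Z(R,j,t)|$ over all $j$ and all $t=X_j^{(i)}$ with $X^{(i)}\in R$. Only splits of size at least $k_n\ge1$, the minimum leaf size, are \emph{admissible}. Ties go to the smallest pair $(j,i)$. A node is addressed by a word $v$ in the letters l and r, whose length $|v|$ is its depth. We write $\widehat R_v$ for its box, which is empty if the node does not exist, and $U_v$ for the statistic of its split.

\subsection{The stopping rule}\label{sec:rule}

Let $\ln_k$ denote the $k$-fold logarithm and $\overline\Phi:=1-\Phi$ the standard normal tail. At a node with $N$ observations, the $p$-value of \cite{engler} is $P_v:=dp_N(U_v)$, where
\[
p_N(u):=1-\Phi(u^{1/2}-\alpha_N)^{2\ln(N/2)},\qquad \alpha_N:=\frac{\ln_3N+\ln2}{(2\ln_2N)^{1/2}}.
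\]
We also use an adjusted $p$-value. For integers $q\ge50$ put
\[
L_q:=3\ln n+q,\qquad \pi(q):=10\,d\,q^{12}L_q\,e^{-q/2}.
\]
The function $\pi$ is decreasing. Call a split of a box $R$ \emph{$q$-significant} if
\begin{align}\label{eq:sig}
U\ge q+17\quad\text{and}\quad k\ge300B_R^2L_q^9.
\end{align}
Let $q_v$ be the largest $q\ge50$ for which the CART split of node $v$ is $q$-significant, and set
\[
Q_v:=4^{|v|}\pi(q_v),
\]
with $Q_v:=\infty$ if there is no such $q$.

The \emph{summation rule} uses either $(P_v)$ or $(Q_v)$, together with a tolerance $\delta\in(0,1)$. It starts from the root. Among the CART splits of the current leaves it picks one with the smallest $p$-value. It adds this split if the sum of the $p$-values of all added splits then remains at most $\delta$, and otherwise it stops. This is the rule of \cite{engler} for a particular choice of the nested sequence of trees.

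\subsection{Change point detection at a data-dependent node}\label{sec:node}

Below the root we need a null hypothesis that permits signal in other regions and in other covariates. Fix a version of the conditional distribution of $Y$ given $X=x$.

\begin{definition}[Local null hypothesis]
Covariate $j$ is \emph{idle} in the box $R$ if $X_j$ is independent of the vector of the other covariates and, for $x\in R$, the conditional distribution of $Y$ given $X=x$ does not depend on $x_j$.
\end{definition}

\begin{proposition}\label{prop:tail}
Let $n\ge2$, $d$, $k_n$ and the distribution of $(Y,X)$ be arbitrary. Fix an address $v$, a covariate $j$, a box $A$ and an integer $q\ge50$. The probability that $j$ is idle in $\widehat R_v\cap A$ and that this box has a $q$-significant split on $j$ is at most
\[
121\,(|v|+1)\,q^{11}L_q\,e^{-q/2}.
\]
\end{proposition}

The main case is $A=(0,1]^d$. There is no moment assumption, and the ancestors of $v$ may have been split because of signal or because of noise. The bound is linear in the depth and in $\ln n$, whereas a union bound over the possible nodes would cost a factor $(nd)^{|v|}$.

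The idea is to regrow the tree while forbidding thresholds for covariate $j$ in a given interval. The new tree does not depend on the positions of the observations inside that interval. Moreover, at each scale only a few intervals contain a threshold on the path to $v$, and forbidding any other interval does not change the node. Treating one covariate as random given everything else is familiar from conditional randomisation tests \cite{candes}. Here it is done locally, so that it survives the selection of the node.

\begin{proposition}\label{prop:fwer}
Let $n\ge2$, $d$, $k_n$ and the distribution of $(Y,X)$ be arbitrary, and apply the summation rule to $(Q_v)$.
\begin{enumerate}[(a)]
\item With probability at least $1-\delta$, no node of the selected tree is split on a covariate that is idle in that node.
\item Let $J$ be a set of covariates such that each $X_j$, $j\notin J$, is independent of $(Y,X_J)$. With probability at least $1-\delta$, the selected tree uses only covariates in $J$.
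\end{enumerate}
\end{proposition}

The proof applies to any nested sequence of subtrees. Part (b) with $J=\emptyset$ covers the null hypothesis of \cite{engler}, without normality and with arbitrarily dependent covariates.

We turn to detection. Fix an integer $s$ and a number $\gamma>0$, and let $J$ be a set of at most $s$ covariates. Call a box $R$ \emph{$\eta$-detectable} if it restricts only covariates in $J$, if $\operatorname{Var}(Y\mid X\in R)\ge\gamma$, and if it has a split $(j,t)$, $j\in J$, into two parts of probability at least $\gamma$ such that
\[
(n\P(X\in R))^{1/2}\,\big|\operatorname{Corr}(Y,\one_{\{X_j\le t\}}\mid X\in R)\big|\ge\beta_n+\eta.
\]

\begin{proposition}\label{prop:power}
Let $d$, $J$ and the distribution of $(Y,X)$ depend on $n$, with $\E[Y^4]$ bounded. Let $k_n=o(n)$ and $\eta_n\to\infty$. Then the largest $P_v$ among the $\eta_n$-detectable nodes tends to zero in probability. If $\ln d=o(n^{1/18})$, the same holds for $Q_v$ among such nodes of bounded depth.
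\end{proposition}

This contains \cite[Proposition 1]{engler}. Indeed, under the alternative considered there, $n^{1/2}|\operatorname{Corr}|=y/(1+y^2/n)^{1/2}$ at the root, where $y=(nt_0(1-t_0))^{1/2}\theta_n$. This expression increases with $y$, and $\beta_n=(2\ln_2n)^{1/2}+o(1)$ for fixed $d$. Hence \eqref{eq:old} implies $n^{1/2}|\operatorname{Corr}|-\beta_n\to\infty$.

\subsection{Change point detection for an entire tree}\label{sec:tree}

Let $\calT$ be a fixed finite tree with at least one split. It has boxes $R_v$ and splits $(j_v,\xi_v)$, where $j_v\le s$. Let $g$ be a fixed function that is constant on the leaves of $\calT$. With $\overline g_R$ the average of $g$ over $R$, put
\[
\Delta(R,j,t):=\Big(\frac{|R_{\rm l}||R_{\rm r}|}{|R|}\Big)^{1/2}|\overline g_{R_{\rm l}}-\overline g_{R_{\rm r}}|,\qquad \Delta_v:=\Delta(R_v,j_v,\xi_v).
\]

\begin{definition}[Alternative hypothesis]\label{def:alt}
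For a bounded sequence $\theta_n>0$ and dimensions $d=d_n\ge s$,
\[
Y=\mu+\sigma(\theta_ng(X)+\varepsilon),
\]
where $\sigma>0$ and the following conditions hold.
\begin{enumerate}[(i)]
\item $X_1,\dots,X_s$, $\varepsilon$ and the vector $(X_{s+1},\dots,X_d)$ are independent.
\item The error $\varepsilon$ has mean $0$, variance $1$ and $\E[e^{c|\varepsilon|}]<\infty$ for some $c>0$. It has a fixed positive density $f$ with $\int f(y-t)^2/f(y)\,dy=1+O(t^2)$ uniformly for $t$ in bounded sets.
\item At each internal node $v$ of $\calT$, the split $(j_v,\xi_v)$ is the unique maximiser of $\Delta(R_v,\cdot,\cdot)$.
\end{enumerate}
\end{definition}

Condition (ii) holds for Gaussian, logistic and Laplace errors. Condition (iii) says that $\calT$ is the tree that CART grows at population level. It holds for every single step. It also holds for the five-leaf example of \cite{neufeld} that is simulated in \cite[Section 4.2]{engler}, where the values of $\Delta_v$ are $1$, $8^{-1/2}$, $1/4$ and $1/4$.

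A tree \emph{matches} $\calT$ if it has the same shape and the same split covariates, and if its thresholds are within $h_0$ of those of $\calT$. Here $h_0>0$ is any sufficiently small constant. Subtrees always contain the root.

\begin{proposition}[Main result]\label{prop:main}
Assume the alternative in Definition~\ref{def:alt}, and let $(\ln(nd))^{12}\le k_n\le n^{1/2}$. Put
\[
\Pi_n:=\prod_{v\text{ internal in }\calT}\Phi\big(n^{1/2}\theta_n\Delta_v-\beta_n\big).
\]
\begin{enumerate}[(a)]
\item For fixed $\delta$, the tree selected by summation of $(Q_v)$ matches $\calT$ with probability at least $\Pi_n-o(1)$.
\item The same holds for summation of $(P_v)$ if $\delta$ is fixed and $\ln d/\ln_2n\to\infty$, and also for any $d$ if $\delta=\beta_n^{-32}$. For fixed $\delta$ and any $d$, the selected tree has a subtree that matches $\calT$ with probability at least $\Pi_n-o(1)$.
\item If $d>s$ and all covariates are independent, then the probability that some subtree of the CART tree matches $\calT$ is at most $\Pi_n+o(1)$. In this case all the probabilities in (a) and (b) equal $\Pi_n+o(1)$.
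\end{enumerate}
\end{proposition}

Thus the true tree is selected with probability tending to one as soon as
\begin{align}\label{eq:new}
n^{1/2}\theta_n\min_v\Delta_v-(2\ln(d\ln n))^{1/2}\to\infty.
\end{align}
In the setting of (c), this condition is necessary for every stopping or pruning rule, including cross-validation. For a single step and fixed $d$, \eqref{eq:new} is exactly \eqref{eq:old}. The signal that was known to give a rejection at the root is therefore already enough for exact recovery.

The dimension may grow exponentially in a small power of $n$. Some minimum leaf size is needed in this generality. With Laplace errors and $d=n^2$ independent covariates, cutting off a single observation gives a statistic of order $(\ln n)^2$, which is far above $\beta_n^2$. For small $d$ and fixed $\delta$ we do not claim that the unadjusted rule stops at $\calT$.

\section{Relation to classical regularisation techniques}\label{sec:reg}

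Accepting a split when $U$ exceeds $u$ amounts to a penalty of $u\widehat\sigma_R^2$ on the squared error. For both kinds of $p$-value, at fixed depth and tolerance, the critical value satisfies
\begin{align}\label{eq:crit}
u^{1/2}=\beta_n+o(1),
\end{align}
see Remark~\ref{rem:p}. For fixed $d$ this gives $u\sim2\ln_2n$, and corrects the order $o(\ln_2n)$ stated in \cite[Proposition 2]{engler}. The lemma behind that statement also enters the proof of \cite[Proposition 1]{engler}. Our proofs do not use it.

BIC uses $u=\ln n$, and the thresholds in \cite{xu} have order at least $\ln(nd)$. When $d=n^{o(1)}$, both require signals that are stronger than those in \eqref{eq:new} by a diverging factor. On the other hand, the constants in \eqref{eq:sig} and $\pi$ were chosen to keep the proof short, and they are far too large for practical sample sizes. The role of $Q_v$ is to show that finite-sample validity throughout the tree is compatible with the optimal recovery probability.

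\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:tail}}

Write $L:=L_q$ and $\tau:=n^{-2}e^{-q/2}$, so that $\log_2(1/\tau)+3\le L$, where $\log_2$ is the logarithm to base two. A \emph{level} is an integer $\ell$ with $\tau/(2q^2)<2^{-\ell}\le1/(2q^2)$. There are at most $L$ levels. A \emph{window} is a pair $(\ell,I)$, where $\ell$ is a level and $I\subset(0,1)$ is a non-empty open interval with endpoints in $2^{-\ell}\mathbb Z$ and length at most $3q^42^{-\ell}$.

Let $R$ be a box whose $j$th side is $(a,b]$. A window is \emph{attached} to $R$ if $I\subset(a,b)$ and $\min(\inf I-a,\,b-\sup I)<2^{-\ell}$. It is \emph{regular} for $R$ if, for each of the three weight vectors $w_i=1$, $w_i=e_i$ and $w_i=e_i^2$ formed in $R$, and for all $p\in[0,1]$,
\begin{align}\label{eq:regular}
\Big|\sum_iw_i\big(\one_{\{X_j^{(i)}\le\inf I+p|I|\}}-p\big)\Big|
\le\Big(qV_w(I)\Big(p(1-p)+\frac1{2q^3}\Big)\Big)^{1/2}+\frac{q\|w\|_\infty}3.
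\end{align}
Here $V_w(I):=\sum_iw_i^2$, and both sums run over the observations in $R$ with $X_j^{(i)}\in I$. If $R$ has no observations or $\widehat\sigma_R=0$, every window is called regular.

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
Put $R:=\widehat R_v\cap A$. For a window $(\ell,I)$, grow the CART tree with all splits $(j,t)$, $t\in I$, forbidden. Let $R^I$ be its node at address $v$, intersected with $A$.

Follow the original tree from the root towards $v$, as far as it exists, and let $\Xi$ be the set of thresholds on covariate $j$ met before reaching $v$. It has at most $|v|$ elements. If $I\cap\Xi=\emptyset$, then every split on this path is still allowed and is still the best one. A node on the path that had no admissible split still has none. Hence
\begin{align}\label{eq:same}
I\cap\Xi=\emptyset\quad\Longrightarrow\quad R^I=R.
\end{align}
This has two consequences. First, a window attached to $R$ avoids $\Xi$, so that $R^I=R$. Second, a window attached to its own box $R^I$ either meets $\Xi$ or is attached to $R$. At each level, at most $6q^4$ windows are attached to $R$, and at most $3q^4(3q^4+1)/2\le5q^8$ windows contain a given point. Thus, for every sample,
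\begin{align}\label{eq:count}
\#\{(\ell,I):(\ell,I)\text{ is attached to }R^I\}\le5q^8(|v|+1)L.
\end{align}

Fix a window. Let $\calG$ be the $\sigma$-field generated by the data after every value $X_j^{(i)}\in I$ has been replaced by one and the same symbol. By induction on the depth, the restricted tree is $\calG$-measurable. Indeed, each allowed threshold, and the partition of the observations that it induces, can be read off from the censored data. Therefore the event
\[
E_{\ell,I}:=\{(\ell,I)\text{ is attached to }R^I\text{ and }j\text{ is idle in }R^I\}
\]
is in $\calG$. On this event, the set of observations in $R^I$ and their weights are determined by $\calG$.

Given $\calG$, the hidden values are independent. Consider a hidden observation for which, with the other covariates held at their observed values, the conditional distribution of $Y$ is constant in $x_j\in I$. If $X_j$ is independent of the other covariates, its hidden value is conditionally uniform on $I$. On $E_{\ell,I}$ this applies to every hidden observation in $R^I$. Lemma~\ref{lem:bridge}, applied to the three weight vectors, gives
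\[
\P\big(E_{\ell,I},\ (\ell,I)\text{ is not regular for }R^I\big)\le24q^3e^{-q/2}\,\P(E_{\ell,I}).
\]
Sum over all windows and use \eqref{eq:count} and the first consequence of \eqref{eq:same}. The probability that $j$ is idle in $R$ and that some attached window is not regular for $R$ is then at most $120(|v|+1)q^{11}Le^{-q/2}$.

The probability that two of the values $X_j^{(i)}$ are within $\tau$ of each other is at most $n^2\tau=e^{-q/2}$, and almost surely none of them is a dyadic rational. Lemma~\ref{lem:det} completes the proof.
\end{proof}

\begin{lemma}\label{lem:bridge}
For fixed weights and independent uniform points in $I$, the inequality \eqref{eq:regular} holds for all $p$ with probability at least $1-8q^3e^{-q/2}$.
\end{lemma}

\begin{proof}
Let $D(p)$ be the sum in \eqref{eq:regular}. The process $D(p)/(1-p)$ is a martingale. Let $p'\le1/2$ be one of the $2q^3$ positive multiples of $1/(4q^3)$. Bernstein's bound \cite[Theorem 2.10]{blm} reads
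\[
\ln\E[e^{\pm zD(p')}]\le\frac{z^2V_w(I)p'(1-p')}{2(1-z\|w\|_\infty/3)},\qquad0<z<3/\|w\|_\infty.
\]
Together with Doob's inequality it shows that, outside an event of probability $2e^{-q/2}$,
\[
|D(p)|\le\frac{1-p}{1-p'}\Big(\big(qV_w(I)p'(1-p')\big)^{1/2}+\frac{q\|w\|_\infty}6\Big)\quad\text{for all }p\le p'.
\]
Given $p\le1/2$, take the smallest $p'\ge p$. Then $(1-p)/(1-p')\le2$ and
\[
\frac{(1-p)^2p'}{1-p'}=p(1-p)+(p'-p)\frac{1-p}{1-p'}\le p(1-p)+\frac1{2q^3}.
\]
Reflecting $I$ handles $p\ge1/2$.
\end{proof}

\begin{lemma}\label{lem:det}
Suppose that the values $X_j^{(i)}$ are more than $\tau$ apart and are not dyadic rationals. If every window attached to $R$ is regular for $R$, then $R$ has no $q$-significant split on $j$.
\end{lemma}

\begin{proof}
We may assume that $N:=N_R\ge2$ and $\widehat\sigma_R>0$. Write $B:=B_R$. Map the side $(a,b]$ affinely onto $(0,N]$, and measure all positions and lengths on the new scale. The observations lie at points $t_i$, and $\tau$ becomes $\tau':=\tau N/(b-a)$. Since $(N-1)\tau\le b-a\le1$, we have $\tau N\le\tau'\le2$. Put
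\[
F_w(t):=\sum_{t_i\le t}w_i-\frac tN\sum_iw_i,\qquad \psi(t):=\Big(\frac{t(N-t)}N\Big)^{1/2},\qquad h(t):=\min(t,N-t),
\]
so that $h/2\le\psi^2\le h$.

\emph{A contraction.} Let $h=h(t)\ge\tau'$. There is a level whose mesh lies in $(h/(2q^2),h/q^2]$. Let $a'$ and $b'$ be the first and last grid points of that level in $[0,N]\cap[t-q^2h,t+q^2h]$. Then $I(t):=(a',b')$ contains $t$, has length at most $(q^2+1)h$, and forms an attached window. Define $p$ by $t=(1-p)a'+pb'$. We claim that
\begin{gather}
(1-p)\psi(a')+p\psi(b')\le3\psi(t)/q,\qquad \max(\psi(a'),\psi(b'))^2\le2|I(t)|,\label{eq:contract}\\
|I(t)|\big(p(1-p)+1/(2q^3)\big)\le(1+1/q)^2\psi(t)^2.\label{eq:var}
\end{gather}
By symmetry let $h=t$. Then $a'<h/q^2$, so $\psi(a')\le h^{1/2}/q$. If $N\le t+q^2h$, then $N-b'<h/q^2$ and $\psi(b')\le h^{1/2}/q$. Otherwise $b'\ge q^2h$ and $p\le h/b'$, so $p\psi(b')\le h^{1/2}/q$. This proves the first inequality in \eqref{eq:contract}, and the second follows from $b'\le2|I(t)|$. For \eqref{eq:var}, use
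\[
|I(t)|p(1-p)=\Big(\frac1{t-a'}+\frac1{b'-t}\Big)^{-1}\le\psi(t)^2
\]
and $|I(t)|\le2(q^2+1)\psi(t)^2$.

Put $\kappa:=36B^2L^2q^3$. Let $\Lambda\ge1$ be the smallest number such that $V_1(I)$ and $V_e(I)$ are at most $\Lambda(|I|+\kappa)$ for all the intervals $I=I(t)$. It is finite. Let $c_w:=1,1,B$ for $w=1,e,e^2$, respectively. Then $V_w(I)\le c_w^2\Lambda(|I|+\kappa)$ and $\|w\|_\infty\le c_wB$. By \eqref{eq:regular} and \eqref{eq:var},
\begin{align}\label{eq:step}
|F_w(t)-(1-p)F_w(a')-pF_w(b')|
\le c_w(q\Lambda)^{1/2}\big((1+1/q)\psi(t)+\kappa^{1/2}\big)+\frac{c_wBq}3.
\end{align}

\emph{Iteration.} Consider the Markov chain $(T_m)$ that jumps from $t$ to $a'$ with probability $1-p$ and to $b'$ with probability $p$. Stop it at the first time $\nu\ge0$ at which $h(T_\nu)<\tau'$. If $T_0=t$, then \eqref{eq:contract} gives $\E[\psi(T_m);m<\nu]\le(3/q)^m\psi(t)$. Before stopping, $\psi^2\ge\tau N/2$, while $\psi(t)^2\le N/4$. Hence $\P(\nu>m)\le2^{-m}\tau^{-1/2}$ and $\E[\nu]\le L$. At most one observation lies between $T_\nu$ and the nearer end of the side, so $|F_w(T_\nu)|\le\|w\|_\infty+2\le3c_wB$.

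Sum \eqref{eq:step} along the chain and use $B(Lq/3+3)\le L(q\kappa)^{1/2}$. This gives, for all $t\in[0,N]$,
\begin{align}\label{eq:F}
|F_w(t)|\le c_w(q\Lambda)^{1/2}(K\psi(t)+H),
\end{align}
where $K:=(q+1)/(q-3)$ and $H:=2L\kappa^{1/2}=12BL^2q^{3/2}$.

\emph{The value of $\Lambda$.} For $I=I(t)$ we have $V_1(I)=|I|+F_1(b')-F_1(a')$ and $V_e(I)=|I|+F_{e^2}(b')-F_{e^2}(a')$. By \eqref{eq:contract} and \eqref{eq:F}, both are at most
\[
|I|+4BL(q\Lambda)^{1/2}(|I|^{1/2}+\kappa^{1/2})\le|I|+6BL\big(q\Lambda(|I|+\kappa)\big)^{1/2}.
\]
Dividing by $|I|+\kappa$ gives $\Lambda\le1+\Lambda^{1/2}/q$, and hence $\Lambda^{1/2}\le1+1/q$.

\emph{Conclusion.} Consider a split at $t$ with $r$ observations to the left and size $k\ge300B^2L^9$. Then $\psi(r)\ge(k/2)^{1/2}\ge qH$. By \eqref{eq:F},
\[
|\psi(t)^2-\psi(r)^2|\le|t-r|=|F_1(t)|\le2q^{1/2}(\psi(t)+\psi(r)),
\]
so $\psi(t)\le\psi(r)+2q^{1/2}\le\psi(r)+H$. A last application of \eqref{eq:F} gives
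\[
U=\frac{F_e(t)^2}{\psi(r)^2}\le q\Big(\Big(1+\frac1q\Big)K\Big(1+\frac2q\Big)\Big)^2\le qe^{14.4/q}<q+17,
\]
since $q\ge50$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fwer}}

\begin{proof}
Fix $v$ and let $q\ge50$ be the smallest integer with $4^{|v|}\pi(q)\le\delta$. If the split of $v$ is selected, then $Q_v\le\delta$, so the split is $q$-significant. Sum the bound of Proposition~\ref{prop:tail} over $j$. The probability that the split is selected and its covariate is idle in $\widehat R_v$ is at most
\[
121(|v|+1)\frac{\pi(q)}{10q}\le\frac\delta4(|v|+1)4^{-|v|}.
\]
There are $2^D$ addresses of depth $D$, and $\sum_{D\ge0}(D+1)2^{-D}=4$. This proves (a).

For (b), consider a selected split on a covariate $j\notin J$ at a node $v$ of minimal depth. All its ancestors are split on covariates in $J$. Hence $\widehat R_v$ is also node $v$ of the tree grown from the reduced data $(Y,X_J,X_j)$, for which $j$ is idle in every box. Apply Proposition~\ref{prop:tail} to the reduced data and sum over $j$ and $v$ as before.
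\end{proof}

\subsection{Proof of Proposition~\ref{prop:power}}

From now on $\beta:=\beta_n$, the letters $c$ and $C$ denote positive constants, and ``with high probability'' means with probability tending to one. Two remarks serve both of the remaining proofs.

\begin{remark}\label{rem:p}
With $z:=2d\ln(N/2)\overline\Phi(u^{1/2}-\alpha_N)$ we have
\begin{align}\label{eq:pbounds}
1-e^{-z}\le dp_N(u)\le z.
\end{align}
Recall that $d\ln n=e^{\beta^2/2}$, that $\alpha_N\to0$ and that $\overline\Phi(x)\asymp x^{-1}e^{-x^2/2}$ for $x\ge1$. For $cn\le N\le n$, fixed $\eta>0$ and large $n$, it follows that
\begin{align}\label{eq:small}
dp_N((\beta+\eta)^2)\le2e^{-\eta\beta/2},\qquad
\pi(\lceil\beta^2+\eta\beta\rceil)\le C\beta^{26}e^{-\eta\beta/2},
\end{align}
whereas $dp_N((\beta-\eta)^2)\ge1-o(1)$. Let $q_n$ be the smallest integer $q\ge50$ with $\pi(q)\le1$. For large $n$,
\begin{align}\label{eq:qn}
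\beta^2\le q_n\le\beta^2+60\ln\beta.
\end{align}
These bounds also prove \eqref{eq:crit}.
\end{remark}

\begin{remark}
Let $\calB$ be the class of boxes that restrict only $s$ given covariates. This is a VC class. By \cite[Theorems 2.6.7 and 2.14.1]{vw}, every square integrable function $W$ of $(Y,X)$ satisfies
\begin{align}\label{eq:vc}
\E\sup_{R\in\calB}\Big|\frac1n\sum_{i=1}^nW^{(i)}\one_R(X^{(i)})-\E[W\one_R(X)]\Big|\le C_s\Big(\frac{\E[W^2]}n\Big)^{1/2}.
\end{align}
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
The quantity $(U(R,j,t)/n)^{1/2}$ is a fixed function of the sample means of $\one_{R_{\rm l}}$, $\one_R$, $Y\one_{R_{\rm l}}$, $Y\one_R$ and $Y^2\one_R$. At the population means this function equals $\P(X\in R)^{1/2}|\operatorname{Corr}(Y,\one_{\{X_j\le t\}}\mid X\in R)|$. The lower bounds by $\gamma$ make it uniformly Lipschitz near these points. By \eqref{eq:vc}, the splits in the definition of detectability therefore satisfy $U^{1/2}\ge\beta+\eta_n-O_P(1)$ uniformly. With high probability they all have size at least $\gamma n/2$ and are thus admissible. Hence, with high probability, $U_v\ge(\beta+1)^2$ at all detectable nodes, and \eqref{eq:small} proves the claim for $P_v$.

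For $Q_v$, put $q:=\lceil\beta^2+\beta\rceil$. The fourth moment bound gives $B_R^2=O_P(n^{1/2})$ uniformly over these nodes, and $L_q^9=o(n^{1/2})$. With high probability, every detectable node therefore has a $q$-significant split. Evaluating $4^{|v|}\pi(q)$ by \eqref{eq:small} proves the claim whenever the CART split itself meets the size condition in \eqref{eq:sig}. This proviso is part of the assertion about $Q_v$, since $Q_v$ disregards smaller splits by construction. It holds with high probability if $k_n/(n^{1/2}(\ln(nd))^9)\to\infty$. The assertion about $P_v$ needs no such proviso.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

We may take $\mu=0$ and $\sigma=1$. Write $\theta:=\theta_n$ and $\lambda:=n^{1/2}\theta$. The assumption on $k_n$ implies $\beta^2=O(n^{1/24})$. By passing to subsequences, we may assume that $\lambda/\beta\to c_*\in[0,\infty]$.

Let $\calB$ refer to the first $s$ covariates. By \eqref{eq:vc} and the exponential moment of $\varepsilon$, uniformly over boxes in $\calB$ with volume bounded below,
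\begin{equation}\label{eq:unif}
\begin{gathered}
N_R=n|R|+O_P(n^{1/2}),\qquad \overline Y_R=\theta\overline g_R+O_P(n^{-1/2}),\\
\widehat\sigma_R^2=1+\theta^2\operatorname{Var}(g(X)\mid X\in R)+O_P(n^{-1/2}),\qquad B_R=O_P(\ln n).
\end{gathered}
\end{equation}
In particular, $\beta(\widehat\sigma_R-1)=o_P(1)$ if $c_*<\infty$.

Define the \emph{guided tree} as follows. It has the shape of $\calT$, and each internal node $\widetilde R_v$ is split at the best observed threshold $\widetilde\xi_v$ among the splits $(j_v,t)$ with $|t-\xi_v|\le h_0$. Ties are broken as in CART. With high probability this tree exists and all these splits are admissible. Put $\widetilde Z_v:=|Z(\widetilde R_v,j_v,\widetilde\xi_v)|$. We say that CART \emph{reaches} $v$ if it chooses the guided split at every ancestor of $v$. A subtree of the CART tree matches $\calT$ exactly when CART chooses all the guided splits.

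\begin{proof}[Proof of Proposition~\ref{prop:main}]
Consider (a) and (b). If $c_*=0$, then $\Pi_n\to0$ and there is nothing to prove. Let $c_*>0$ and fix $\eta>0$. By Lemma~\ref{lem:local}, the event that $\widetilde Z_v/\widehat\sigma_{\widetilde R_v}\ge\beta+\eta$ at all internal nodes has probability at least $\Pi_n-C\eta-o(1)$, where $C$ does not depend on $\eta$. We work on this event and discard further events of vanishing probability.

By Lemmas~\ref{lem:local} and~\ref{lem:compete} and induction on the depth, CART chooses all the guided splits. At the internal nodes of $\calT$ we then have $U_v\ge(\beta+\eta)^2$, and the splits have size at least $cn$. By \eqref{eq:small} and \eqref{eq:unif}, both $P_v$ and $Q_v$ are $o(\beta^{-32})$ there.

At the leaves of $\calT$, Lemma~\ref{lem:idle} gives $U_v<q_n+17$. Hence $Q_v>1$, which proves (a). Further, \eqref{eq:pbounds} and \eqref{eq:qn} give
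\[
P_v\ge1-\exp\big(-c\beta^{-31}e^{\alpha_N\beta}\big)
\]
at these leaves. For large $n$ this exceeds $\beta^{-32}$. So the rule first adds all the splits of $\calT$, and if $\delta=\beta^{-32}$ it then stops. If $\ln d/\ln_2n\to\infty$, then $\omega:=\beta/(2\ln_2n)^{1/2}\to\infty$. In that case $\alpha_N\beta\sim\omega\ln_3n$, while $\ln\beta=\ln\omega+O(\ln_3n)$. The lower bound for $P_v$ therefore tends to one, and the rule stops for every fixed $\delta$. Letting $\eta\downarrow0$ completes the proof of (a) and (b).

For (c) we may assume $c_*<\infty$, since otherwise $\Pi_n\to1$. Fix $\eta>0$. By Lemma~\ref{lem:noise}, outside an event of vanishing probability CART can choose all the guided splits only if $\widetilde Z_v\ge\beta-3\eta$ at all internal nodes. By Lemma~\ref{lem:local}, this has probability $o(1)$ if $c_*=0$, and at most $\Pi_n+C\eta+o(1)$ if $c_*>0$. Let $\eta\downarrow0$.
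\end{proof}

The first lemma uses standard arguments from binary segmentation. The convexity argument goes back to \cite{venkatraman}, and the rate is the familiar one from \cite{bai}.

\begin{lemma}\label{lem:local}
At each internal node, $\widetilde Z_v=O_P(\lambda+1)$. If $c_*>0$, then
\[
\widetilde\xi_v-\xi_v=O_P(\lambda^{-2}),\qquad
\widetilde Z_v=\lambda\Delta_v+\zeta_v+O_P(\theta+\lambda^{-1}),
\]
where $(\zeta_v)_v$ converges in distribution to a vector of independent standard normal variables.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:unif}. Let $c_*>0$, so that $\lambda\to\infty$.

Write $\Delta(R,j_v,t)=|\Gamma_R(t)|/w_R(t)$, where $\Gamma_R(t):=\int_{R_{\rm l}}(g-\overline g_R)$ and $w_R(t):=(|R_{\rm l}||R_{\rm r}|/|R|)^{1/2}$. Near $\xi_v$, the function $\Gamma_R$ is affine on either side of $\xi_v$, and $w_R$ is smooth and strictly concave. For $R=R_v$, the function $|\Gamma_R|-\Delta_vw_R$ is non-positive, vanishes at $\xi_v$, and is strictly convex on either side near $\xi_v$. Its one-sided derivatives at $\xi_v$ are therefore non-zero, and so are those of $\Delta$. On either side, the derivative of $\Delta$ is continuous in $(R,t)$. Hence, if $h_0$ is small enough,
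\begin{align}\label{eq:kink}
c\le\Delta(R,j_v,t)\le\Delta(R,j_v,\xi_v)-c|t-\xi_v|
\end{align}
whenever $|t-\xi_v|\le h_0$ and the endpoints of $R\in\calB$ are within $h_0$ of those of $R_v$. The suprema below are over such pairs $(R,t)$.

Let $\widehat m(R,t)$ be the sample mean of $(\one_{R_{\rm l}},\one_R,Y\one_{R_{\rm l}}/\theta,Y\one_R/\theta)$, and let $m(R,t)$ be its expectation. Then $|Z|=\lambda\Psi(\widehat m)$ and $\Delta=\Psi(m)$, where
\[
\Psi(m):=\frac{|m_3-m_1m_4/m_2|}{(m_1(m_2-m_1)/m_2)^{1/2}}
\]
is smooth near the relevant values of $m$. The map $m$ is Lipschitz, and $\sup|\widehat m-m|=O_P(1/\lambda)$ by \eqref{eq:vc}. Put $\rho(R,t):=(\widehat m-m)(R,t)-(\widehat m-m)(R,\xi_v)$. Applying \eqref{eq:vc} to functions supported on $\{|x_{j_v}-\xi_v|\le h\}$ gives $\E\sup_{R,\,|t-\xi_v|\le h}|\rho|\le Ch^{1/2}/\lambda$. Summing over $h=2^iM\lambda^{-2}$, $i\ge1$, we obtain
\[
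\E\sup_{R,\ |t-\xi_v|\ge M\lambda^{-2}}\frac{|\rho(R,t)|}{|t-\xi_v|}\le CM^{-1/2}.
\]
By the mean value theorem and \eqref{eq:kink}, uniformly,
\[
\Psi(\widehat m(R,t))-\Psi(\widehat m(R,\xi_v))\le-(c-o_P(1))|t-\xi_v|+C|\rho(R,t)|.
\]
With high probability, the partition induced by $\xi_v$ is also induced by an observed threshold within $h_0$ of $\xi_v$. Thus $\P(|\widetilde\xi_v-\xi_v|\ge M\lambda^{-2})\le CM^{-1/2}+o(1)$.

Consequently the guided and the true boxes differ only within slabs of width $O_P(\lambda^{-2})$ around the true thresholds. Applying \eqref{eq:vc} on these slabs gives $\widehat m(\widetilde R_v,\widetilde\xi_v)-\widehat m(R_v,\xi_v)=O_P(\lambda^{-2})$, so that
\[
\widetilde Z_v=|Z(R_v,j_v,\xi_v)|+O_P(\lambda^{-1}).
\]
The statistic $Z(R_v,j_v,\xi_v)$ is linear in the responses, and the contribution of $\theta g$ is $\pm\lambda\Delta_v+O_P(\theta)$. Let $\zeta_v$ be the contribution of the errors, multiplied by the same sign. Given the covariates, the coefficient vectors of different nodes are orthonormal, since each of them sums to zero and is constant on either child. Their entries are $O_P(n^{-1/2})$. The Lindeberg central limit theorem completes the proof.
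\end{proof}

We take $4h_0$ smaller than the distance between any two distinct numbers among $0$, $1$ and the thresholds of $\calT$. If the $j$th side of $R_v$ is $(a,b]$, we call $\{x_j\le a+2h_0\}$ and $\{x_j>b-2h_0\}$ the \emph{end zones} of $(v,j)$.

\begin{lemma}\label{lem:idle}
Let $c_*>0$. With high probability the following holds for every node $v$ of $\calT$ that CART reaches. All splits on $j$ of size at least $k_n$ satisfy $U<q_n+17$
\begin{enumerate}[(i)]
\item in the box $\widetilde R_v$, if $j>s$;
\item in the box $\widetilde R_v$, if $j\le s$ and $v$ is a leaf of $\calT$;
\item in the box $\widetilde R_v\cap A$, if $j\le s$ and $A$ is an end zone of $(v,j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:qn} and \eqref{eq:unif}, in these boxes $B_R^2L_{q_n}^9=O_P((\ln(nd))^{11})=o_P(k_n)$. It therefore suffices to exclude $q_n$-significant splits. For $q=q_n$ the bound of Proposition~\ref{prop:tail} is $O(1/(dq_n))$. Part (i) follows by applying it to the reduced data $(Y,X_1,\dots,X_s,X_j)$ and summing over $j$.

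In (ii) and (iii) the covariate need not be idle, because the node may extend slightly beyond $R_v$. Put $A:=(0,1]^d$ in case (ii). Fix $M$. Let $E$ be the event that $\widehat R_v$ belongs to $\calB$, that its endpoints are within $M\lambda^{-2}$ of those of $R_v$, and that $\widehat R_v\cap A$ has a $q_n$-significant split on $j$.

We change $g$ to a function $g'$ on a set of volume at most $CM\lambda^{-2}$. In case (ii), extend the value of $g$ on $R_v$ to the box obtained by enlarging $R_v$ by $M\lambda^{-2}$ in the first $s$ coordinates. In case (iii), for the lower end zone, give $g'$ on the slab $\{a-M\lambda^{-2}<x_j\le a\}$ the values that $g$ has at $x_j=a+h_0$. The upper end zone is symmetric. Let $\P'$ be the law of the sample with $g'$ in place of $g$.

Under $\P'$, covariate $j$ is idle in $\widehat R_v\cap A$ on $E$. So $\P'(E)=O(1/q_n)$ by Proposition~\ref{prop:tail}. By condition (ii) of Definition~\ref{def:alt},
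\[
\E'\big[(d\P/d\P')^2\big]\le(1+C\theta^2M\lambda^{-2})^n\le e^{CM}.
\]
The Cauchy--Schwarz inequality gives $\P(E)\le(e^{CM}\P'(E))^{1/2}\to0$. Now let $M\to\infty$ and use Lemma~\ref{lem:local}.
\end{proof}

\begin{lemma}\label{lem:compete}
Let $c_*>0$ and let $v$ be an internal node of $\calT$. There is a constant $c_0>0$ such that the following holds with high probability. If CART reaches $v$, then all admissible splits of $\widetilde R_v$, other than the splits $(j_v,t)$ with $|t-\xi_v|\le h_0$, satisfy
\[
|Z|\le\begin{cases}(\Delta_v-c_0)\lambda,&c_*=\infty,\\ \max\{(\Delta_v-c_0)\lambda,\ \beta+o_P(1)\},&c_*<\infty.\end{cases}
\]
\end{lemma}

\begin{proof}
The function $\Delta(R_v,j,\cdot)$ is continuous and tends to zero at the ends of the side. By uniqueness of the maximiser, there is $c_0\in(0,\Delta_v/2)$ such that $\Delta(R_v,j,t)\le\Delta_v-2c_0$ for all the splits under consideration. By \eqref{eq:qn} and \eqref{eq:unif}, $\widehat\sigma_R(q_n+17)^{1/2}$ is $o_P(\lambda)$ if $c_*=\infty$ and is $\beta+o_P(1)$ if $c_*<\infty$. Lemma~\ref{lem:idle}(i) thus settles the case $j>s$.

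Let $j\le s$ and fix a small $\gamma>0$. For splits of size $k\ge\gamma n$, \eqref{eq:vc} and Lemma~\ref{lem:local} give $|Z|/\lambda=\Delta(R_v,j,t)+o_P(1)$ uniformly, which suffices.

Let $k<\gamma n$, and let $R'$ be the part that holds $k$ observations. If $\gamma$ is small, then with high probability $R'$ lies in $R:=\widetilde R_v\cap A$ for an end zone $A$ and holds less than half of the observations in $R$. Also $|\overline Y_R|+|\overline Y_{\widetilde R_v}|\le C\theta$ with high probability. Centring at $\overline Y_R$ and using Lemma~\ref{lem:idle}(iii), we find
\[
|Z|\le(1+Ck/n)\big(\widehat\sigma_R(q_n+17)^{1/2}+C\lambda(k/n)^{1/2}\big),
\]
where $C$ does not depend on $\gamma$. If $c_*=\infty$, this is at most $\lambda\Delta_v/2$ for small $\gamma$. If $c_*<\infty$ and $k\le n\lambda^{-3}$, it is at most $\beta+o_P(1)$.

There remains the case $c_*<\infty$ and $n\lambda^{-3}<k<\gamma n$. Here we use
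\[
|Z|\le C\lambda\gamma^{1/2}+2k^{-1/2}\Big|\sum_{X^{(i)}\in R'}\varepsilon^{(i)}\Big|.
\]
For $k\ge n\lambda^{-3/2}$, we bound the sum by $O_P(n^{1/2})$ uniformly, using \eqref{eq:vc}. For $k<n\lambda^{-3/2}$ we have $|R'|\le\lambda^{-3/2}+O_P(n^{-1/2})$, and $n^{-1/2}=o(\lambda^{-3/2})$. By Lemma~\ref{lem:local}, $R'$ then lies with high probability in a fixed slab of width $C\lambda^{-3/2}$ around an end of the $j$th side of $R_v$. Applying \eqref{eq:vc} on this slab bounds the sum by $O_P(n^{1/2}\lambda^{-3/4})$. In both ranges, $|Z|\le C\lambda\gamma^{1/2}+O_P(\lambda^{3/4})$, which is at most $\lambda\Delta_v/2$ with high probability if $\gamma$ is small.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $d>s$, let all covariates be independent, and fix $\eta>0$. With high probability, every node of the guided tree has an admissible split on some $j>s$ with $U^{1/2}\ge\beta-2\eta$.
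\end{lemma}

\begin{proof}
We use Cram\'er's theorem in the form given in \cite{feller}. If $S$ is a sum of independent centred variables bounded by $B$, with $\operatorname{Var}(S)=\varsigma^2$, then $\P(S>x\varsigma)/\overline\Phi(x)\to1$ whenever $x\ge1$ and $x^3B/\varsigma\to0$.

Condition on the responses and on the first $s$ covariates. This fixes the guided node and its residuals $e_i$. By \eqref{eq:unif} we may assume that it has $N\ge cn$ observations and that $\max_i|e_i|\le(\ln n)^2$. The values $X_j^{(i)}$, $j>s$, are still independent and uniform.

Put $t_m:=n^{-1/3}\beta^{2m}$ for $0\le m\le m_n$, where $m_n$ is the largest index with $t_m\le n^{-1/4}$. Since $\beta^2=O(n^{1/24})$, we have $m_n\ge c\ln n/\ln\beta$. Let $r_{j,m}$ be the number of observations in the node with $X_j^{(i)}\le t_m$, and let $S_{j,m}$ be the sum of their residuals. By Chernoff's bound, outside an event of probability at most $Cd\ln(n)e^{-cn^{1/6}}=o(1)$,
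\begin{align}\label{eq:counts}
|r_{j,m}/(Nt_m)-1|\le n^{-1/4}\quad\text{for all }j>s\text{ and }m\le m_n.
\end{align}
All these splits are then admissible, because $r_{j,m}\ge cn^{2/3}$.

Reveal the sets $\{i:X_j^{(i)}\le t_m\}$ one at a time, in lexicographic order of $(j,m)$. At a step with $m\ge1$, each remaining observation joins independently with probability $p:=(t_m-t_{m-1})/(1-t_{m-1})$. The residuals sum to zero, so
\[
S_{j,m}=(1-p)S_{j,m-1}+S,
\]
where $S$ is conditionally a sum of independent centred variables bounded by $(\ln n)^2$. If \eqref{eq:counts} has held so far, the conditional variance of $S$ is $\varsigma^2=Nt_m(1+O(\beta^{-2}))$. Apply Cram\'er's theorem to $S$ or $-S$, according to the sign of $S_{j,m-1}$. With conditional probability at least $\overline\Phi(\beta-\eta)/2$ we get $|S_{j,m}|\ge(\beta-\eta)\varsigma$.

The probability that \eqref{eq:counts} holds and that this happens at no step is at most
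\[
\exp\big(-(d-s)m_n\overline\Phi(\beta-\eta)/2\big)\le\exp\Big(-\frac{ce^{\eta\beta}}{\beta\ln\beta}\Big)\to0,
\]
where we used $d-s\ge d/(s+1)$. At a step where it does happen,
\[
U^{1/2}\ge|S_{j,m}|/r_{j,m}^{1/2}\ge(\beta-\eta)(1-O(\beta^{-2}))\ge\beta-2\eta
\]
for large $n$.
\end{proof}

\end{document}
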